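\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\B}{\bar{\mathbf B}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\clco}{\overline{\mathrm{co}}\,}

\title{Uniform tangent sets, Lagrange multipliers\\ and subspaces isomorphic to $\ell_1(\kappa)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bivas, Ribarska and Valkov proved that sequence uniform tangent sets are uniform, and gave a Lagrange multiplier rule in which the same tangent directions serve at all points near the solution. We determine how far this last requirement can be relaxed. Let $\kappa$ be an infinite cardinal. Suppose that uniformly bounded directions for two closed sets, with a prescribed difference, are available only for fewer than $\kappa$ tangency conditions at a time. Then each of the two results, formulated for pairs of sets, remains true in a Banach space if and only if the space has no subspace isomorphic to $\ell_1(\kappa)$. In particular, the rule fails for a Lipschitz problem in $L^\infty[0,1]$ which has the required directions over every separable subspace.
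\end{abstract}

\section{Introduction}

Krastanov and Ribarska \cite{KR} introduced uniform tangent sets as a tool for nonseparation theorems and optimality conditions in infinite dimensions. Their definition has two versions. In the first, one can move inside the set, approximately in a given direction, for all small times. In the second, one can do so only for a sequence of times tending to zero. Bivas, Ribarska and Valkov showed that the two versions coincide \cite[Theorem 2.3]{BRV} and proved an abstract Lagrange multiplier rule \cite[Theorem 3.4]{BRV}. The coincidence matters as soon as two sets $S$ and $R$ are involved, because their sequences of times may have nothing in common. It holds in every Banach space, but one and the same direction has to be tangent at all points near the reference point.

This paper asks at how many points the same direction is really needed. The multiplier rule is a statement about differences $z=u-w$, where $u$ is tangent to $S$ and $w$ is tangent to $R$. We keep $z$ fixed and let the pair $(u,w)$ vary in a bounded set, requiring only that any family of fewer than $\kappa$ tangency conditions be met by a single pair. Both theorems of \cite{BRV} survive this relaxation exactly when the space contains no copy of $\ell_1(\kappa)$. Thus finite families are not enough in $C[0,1]$ or $L^1[0,1]$, but countable families are. In $L^\infty[0,1]$ even families of all cardinalities below the continuum are not enough.

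For $\kappa=\omega_1$ there is a formulation with Bouligand tangent cones and no constants. Consider the following condition on closed sets $S$, $R$ and a neighbourhood $U$ of a point $x_0\in S\cap R$:
\begin{equation}\label{cones}
\bigcap_{k=1}^\infty T_S(x_k)-\bigcap_{k=1}^\infty T_R(y_k)=X
\quad\mbox{for all } (x_k)\subset S\cap U,\ (y_k)\subset R\cap U .
\end{equation}
It guarantees transversality at $x_0$ for all such pairs of sets if and only if the Banach space $X$ does not contain $\ell_1(\omega_1)$.

The earlier criteria with point-dependent directions that we know are of two kinds. Those valid in all Banach spaces move the two sets for the same time. This is built into tangential transversality \cite{BKR1,BKR2,ABR}, and in the local transversality condition of Aubin and Frankowska \cite[Section 4.3]{AF} it is ensured by using the derivable cone for one of the sets. Our example shows that the Bouligand cone cannot be used there instead. Criteria of the second kind pass through normals and need some smoothness of the space, such as the Asplund property \cite{Ioffe,Kruger}; several of them characterize that property \cite{NT,WTY}. Our positive result needs neither a common time nor smoothness. With $\kappa=\omega$ it applies, for instance, to the James tree space \cite{James}, which is not Asplund. In Banach space theory, the closest results known to us describe the spaces containing $\ell_1$ or $\ell_1(\kappa)$ by octahedral renormings \cite{G,AMR}. They concern norms rather than arbitrary closed sets.

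Section 2 extends the definitions to pairs of sets and proves the characterization for tangent sets and for transversality. Section 3 does the same for the multiplier rule.

\section{Uniform tangent sets to a pair of sets}

We work in a real Banach space $X$. The closed unit balls of $X$ and $X^*$ are $\B$ and $\B^*$, and $\kappa$ is an infinite cardinal. The Bouligand cone $T_S(x)$ consists of all $v$ with $\liminf_{t\downarrow0}\mathrm{dist}(x+tv,S)/t=0$.

First we make precise what a single tangency condition is.

\begin{definition}
A test is a pair $(x,\lambda)\in X\times(0,\infty)$. Let $S\subset X$ be closed and $\eps\ge0$. A vector $v$ is $\eps$-tangent to $S$ on a set $F$ of tests if for every $(x,\lambda)\in F$ with $x\in S$ there is $t\in(0,\lambda)$ such that $S\cap(x+t(v+\eps\B))\ne\emptyset$.
\end{definition}

Given a reference point $x_0$, put $\mathcal T_\delta:=(x_0+\delta\B)\times(0,\infty)$. In this language, a bounded set $D$ is a sequence uniform tangent set to $S$ at $x_0$ in the sense of \cite{KR} if for every $\eps>0$ there is $\delta>0$ such that all $v\in D$ are $\eps$-tangent to $S$ on $\mathcal T_\delta$. Theorem 2.3 of \cite{BRV} says that then, after decreasing $\delta$, every $t$ in a fixed interval $(0,\lambda]$ will do.

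\begin{definition}\label{seq}
Let $S,R\subset X$ be closed and $x_0\in S\cap R$. A bounded set $C\subset X$ is a $\kappa$-sequence uniform tangent set to $(S,R)$ at $x_0$ if for every $\eps>0$ there are $\delta,M>0$ with the following property. For every $z\in C$ and every $F\subset\mathcal T_\delta$ of cardinality less than $\kappa$ there are $u,w\in M\B$ such that $u-w=z$, $u$ is $\eps$-tangent to $S$ on $F$, and $w$ is $\eps$-tangent to $R$ on $F$.
\end{definition}

If $D_S$ and $D_R$ are sequence uniform tangent sets to $S$ and $R$, then $D_S-D_R$ has this property for every $\kappa$.

We shall use the notation
$$P:=S\times R,\qquad p_0:=(x_0,x_0),\qquad |p|:=\|x\|+\|y\|,\qquad \Delta p:=x-y,$$
where $p=(x,y)\in X\times X$. Note that $\|\Delta p\|\le|p|$.

\begin{definition}\label{unif}
A bounded set $C\subset X$ is a uniform tangent set to $(S,R)$ at $x_0$ if for every $\eps>0$ there are $\delta,\lambda,M>0$ with the following property. For all $z\in C$, $t\in(0,\lambda]$ and $p\in P$ with $|p-p_0|\le\delta$ there is $q\in P$ such that
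$$|q-p|\le Mt\quad\mbox{and}\quad\|\Delta(q-p)-tz\|\le\eps t .$$
\end{definition}

For $R=\{x_0\}$, Definitions \ref{seq} and \ref{unif} reduce to conditions (ii) and (iii) of \cite[Theorem 2.3]{BRV}. (In Definition \ref{seq}, a test at $x_0$ then forces $\|w\|\le\eps$.)

The sets $S$ and $R$ are \emph{transversal} at $x_0$ if there are $\delta,L>0$ such that for all $d\in\delta\B$ and $p\in P$ with $|p-p_0|\le\delta$ one can find $q\in P$ with $\Delta q=d$ and $|q-p|\le L\|\Delta p-d\|$. This is one of the equivalent forms of the usual notion, for which we refer to \cite{Ioffe}. It implies that $S-R$ is a neighbourhood of the origin.

\begin{thm}\label{main}
For a Banach space $X$ and an infinite cardinal $\kappa$, the following are equivalent.
\begin{enumerate}[(i)]
\item No subspace of $X$ is isomorphic to $\ell_1(\kappa)$.
\item For all closed $S,R\subset X$ and $x_0\in S\cap R$, every $\kappa$-sequence uniform tangent set to $(S,R)$ at $x_0$ is a uniform tangent set to $(S,R)$ at $x_0$.
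\item Closed sets $S,R\subset X$ are transversal at $x_0\in S\cap R$ whenever $\B$ is a $\kappa$-sequence uniform tangent set to $(S,R)$ at $x_0$.
\end{enumerate}
\end{thm}

Taking $R=\{x_0\}$ and $\kappa$ larger than the density of $X$, we recover \cite[Theorem 2.3]{BRV}.

The idea behind $(i)\Rightarrow(ii)$ is to replace normal vectors, which need not exist, by convex sets of functionals. A tangent direction allows us to cut such a set by a half-space, at the cost of moving the base point. Repeated cuts produce an independent family, and hence a copy of $\ell_1(\kappa)$ by the argument of Rosenthal \cite{Ros}. The auxiliary time variable in the proofs is a device familiar from the mean value inequalities of Clarke and Ledyaev \cite{CL}.

Ekeland's principle \cite{E} is used in the following form. If $\Phi$ is continuous and bounded below on a closed set $\Omega\subset X\times X$, $q_0\in\Omega$ and $\beta>0$, then some $p'\in\Omega$ satisfies
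$$\Phi(p')+\beta|p'-q_0|\le\Phi(q_0)\quad\mbox{and}\quad\Phi(q)\ge\Phi(p')-\beta|q-p'|\ \mbox{ for all }q\in\Omega .$$

For a nonempty convex weak$^*$ compact set $K\subset\B^*$ put
$$m_K(v):=\min_{\xi\in K}\langle\xi,v\rangle .$$
This function is $1$-Lipschitz, positively homogeneous and superadditive.

\begin{definition}
Let $\gamma\ge0$. A set $K\subset\B^*$ is $\gamma$-normal at $p\in P$ if it is nonempty, convex and weak$^*$ compact, and
\begin{equation}\label{normal}
m_K(\Delta(q-p))\le\gamma|q-p|
\end{equation}
for all $q\in P$ in some neighbourhood of $p$.
\end{definition}

\begin{lem}\label{half}
Let $K\subset\B^*$ be nonempty, convex and weak$^*$ compact. Let $p\in P$, $v\in X$, $c\in\R$, $\gamma\ge0$ and $\tau_0>0$. Assume that
\begin{equation}\label{short}
m_K(\Delta(q-p)+\tau v)\le c\tau+\gamma|q-p|
\end{equation}
for all $\tau\in[0,\tau_0]$ and all $q\in P$ in a fixed neighbourhood of $p$. Then for every $\eps>0$ the set $K':=\{\xi\in K:\langle\xi,v\rangle\le c+\eps\}$ is $\gamma$-normal at $p$.
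\end{lem}

\begin{proof}
With $q=p$ we get $m_K(v)\le c$, so $K'\ne\emptyset$. Let $q\in P$ lie in the given neighbourhood and satisfy $|q-p|\le\eps\tau_0$. Put $d:=\Delta(q-p)$. For $\tau\ge\tau_0$ we have
$$m_K(d+\tau v)\le\|d\|+c\tau\le(c+\eps)\tau .$$
Together with \eqref{short}, this gives $m_K(d+\tau v)-(c+\eps)\tau\le\gamma|q-p|$ for all $\tau\ge0$. The function $\langle\xi,d+\tau v\rangle-(c+\eps)\tau$ is affine in each variable and weak$^*$ continuous on the compact convex set $K$. By the minimax theorem,
\begin{align*}
m_{K'}(d)&=\min_{\xi\in K}\,\sup_{\tau\ge0}\big(\langle\xi,d+\tau v\rangle-(c+\eps)\tau\big)\\
&=\sup_{\tau\ge0}\big(m_K(d+\tau v)-(c+\eps)\tau\big)\le\gamma|q-p| .\qedhere
\end{align*}
\end{proof}

The next lemma performs the cut. It needs just one sufficiently short step, and the meaning of ``sufficiently short'' does not depend on the direction.

\begin{lem}\label{cut}
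Let $\eps\in(0,1]$, $M>0$, $\rho>0$ and $0\le\gamma<\gamma'\le\eps/(M+1)$. Let $K$ be $\gamma$-normal at $p\in P$. Then there is $\lambda>0$ with the following property. If $v\in M\B$, $t\in(0,\lambda)$ and $q_0\in P$ satisfy
\begin{equation}\label{step}
|q_0-p|\le(M+1)t,\qquad\|\Delta(q_0-p)-tv\|\le\eps t,
\end{equation}
then $\{\xi\in K:\langle\xi,v\rangle\le4\eps\}$ is $\gamma'$-normal at some $p'\in P$ with $|p'-p|<\rho$.
\end{lem}

\begin{proof}
Choose $r\in(0,\rho)$ such that \eqref{normal} holds on $\Omega:=\{q\in P:|q-p|\le r\}$. Put $\beta:=\gamma'-\gamma$ and choose $\lambda>0$ with
$$(M+1)\lambda+(M+3)\lambda/\beta<r .$$
Let $v$, $t$, $q_0$ be as in the statement, so that $q_0\in\Omega$. On $\Omega$ define the continuous function
$$\Theta(q):=\max_{\tau\in[0,t]}\Big(m_K(\Delta(q-p)-\tau v)+3\eps\tau\Big)-\gamma|q-p| .$$
By \eqref{normal}, $\Theta\le(M+3)t$ on $\Omega$. Taking $\tau=t$ and using \eqref{step}, we get
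$$\Theta(q_0)\ge-\eps t+3\eps t-\gamma(M+1)t\ge\eps t>0 .$$
Ekeland's principle, applied to $-\Theta$, gives $p'\in\Omega$ such that
\begin{equation}\label{ek}
\Theta(p')\ge\Theta(q_0)+\beta|p'-q_0|,\qquad\Theta(q)\le\Theta(p')+\beta|q-p'|\quad(q\in\Omega).
\end{equation}
Hence $|p'-q_0|\le(M+3)t/\beta$ and $|p'-p|<r$. In particular, $\Omega$ is a neighbourhood of $p'$ in $P$.

Let the maximum in $\Theta(p')$ be attained at $\tau_0$. Since $\Theta(p')>0$, inequality \eqref{normal} excludes $\tau_0=0$. For $q\in\Omega$ and $\tau\in[0,\tau_0]$, use the value $\tau_0-\tau$ in the definition of $\Theta(q)$. Superadditivity of $m_K$ and the triangle inequality give
$$\Theta(q)\ge\Theta(p')+m_K(\Delta(q-p')+\tau v)-3\eps\tau-\gamma|q-p'| .$$
Comparing with \eqref{ek}, we obtain
$$m_K(\Delta(q-p')+\tau v)\le3\eps\tau+\gamma'|q-p'| .$$
It remains to apply Lemma \ref{half} at $p'$ with $c=3\eps$.
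\end{proof}

The following two facts hold in every Banach space. Their proofs adapt standard arguments; compare \cite[Lemma 2.5]{KR} and \cite[Theorem 2.3]{BKR1}.

\begin{lem}\label{basic}
Let $C$ be a uniform tangent set to $(S,R)$ at $x_0$. Then so is $\clco C$. If the origin is an interior point of $\clco C$, then $S$ and $R$ are transversal at $x_0$.
\end{lem}

\begin{proof}
Fix $\eps>0$ and take $\delta,\lambda,M$ from Definition \ref{unif}. Let $z=\sum_{i=1}^n\mu_iz_i$ be a convex combination of points of $C$ with $\mu_i>0$. Let $p\in P$, $|p-p_0|\le\delta/2$ and $0<t\le\min\{\lambda,\delta/(2M)\}$. Starting at $p$, apply the definition successively to $z_1,\dots,z_n$ with times $\mu_1t,\dots,\mu_nt$. All the points obtained are within $Mt\le\delta/2$ of $p$, so each application is legitimate. The errors add up to at most $\eps t$. Passing to the closure of the convex hull costs at most another $\eps t$. This proves the first assertion.

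Now let $\rho\B\subset\clco C$ with $\rho>0$, and take $\delta,\lambda,M$ for $\clco C$ and $\eps=\rho/2$. Given $p\in P$ and $d\in X$, apply Ekeland's principle to $\Phi(q):=\|\Delta q-d\|$ on $P$, starting at $p$, with $\beta:=\rho/(4M)$. The resulting point $q$ satisfies $|q-p|\le\Phi(p)/\beta$. Hence $|q-p_0|\le\delta$ provided $|p-p_0|$ and $\|d\|$ are small enough.

Suppose that $\Phi(q)>0$. Apply Definition \ref{unif} at $q$ with $z:=\rho(d-\Delta q)/\Phi(q)$ and $t:=\min\{\lambda,\Phi(q)/\rho\}$. We get $q'\in P$ with $\Phi(q')\le\Phi(q)-\rho t/2$ and $\beta|q'-q|\le\rho t/4$. This contradicts the choice of $q$. So $\Delta q=d$, and transversality holds with $L=1/\beta$.
\end{proof}

All our counterexamples come from two functions which decrease in the same directions, but at interlaced scales. Put
$$E_0:=\{4^{-m}:m\in\mathbb N\},\qquad E_1:=\{2\cdot4^{-m}:m\in\mathbb N\}.$$

\begin{lem}\label{example}
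Let $X$ have a subspace isomorphic to $\ell_1(\kappa)$. Then there are $1$-Lipschitz functions $f_0,f_1:X\to\R$, linearly independent vectors $e_1,e_2$ and a constant $H>0$ with the following properties.
\begin{enumerate}[(a)]
\item For $i=0,1$ we have $f_i(0)=0$, and $f_i\le0$ on the arc
$$\Gamma_i:=\{\theta e_1+i\theta^2e_2:|\theta|\le1\}.$$
\item $f_0(x)+f_1(x-re_2)\ge r$ for all $x\in X$ and $r\ge0$. Moreover, $f_0(x)+f_1(x)>0$ for $x\ne0$.
\item For every family of fewer than $\kappa$ triples $(i,x,t)$ with $i\in\{0,1\}$, $x\in X$ and $t\in E_i$, there is $h\in H\B$ such that all triples of the family satisfy
$$f_i(x+th)\le f_i(x)-t .$$
\end{enumerate}
\end{lem}

\begin{proof}
Rescaling a copy of the unit vector basis of $\ell_1(\kappa)$, we find $H>0$ and vectors $e_1$, $e_2$, $h_\alpha$ ($\alpha<\kappa$) in $H\B$ such that
\begin{equation}\label{lone}
\Big\|r_1e_1+r_2e_2+\sum_\alpha c_\alpha h_\alpha\Big\|\ge|r_1|+|r_2|+12\sum_\alpha|c_\alpha|
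\end{equation}
for all finitely supported families of scalars. Define
\begin{equation}\label{fi}
f_i(x):=\inf\Big(\Big\|x-a-\sum_\alpha c_\alpha h_\alpha\Big\|-2\sum_\alpha c_\alpha\Big),
\end{equation}
where the infimum is over $a\in\Gamma_i$ and finitely supported $c:\kappa\to E_i\cup\{0\}$. By \eqref{lone}, $f_i(x)\ge-\|x\|$. So $f_i$ is finite and $1$-Lipschitz, and (a) follows by taking $c=0$.

If $t\in E_0\cup\{0\}$ and $s\in E_1\cup\{0\}$, then one of these numbers is at least twice the other. Hence $|t-s|\ge(t+s)/3$. Let $(a,c)$ and $(a',c')$ be admissible in \eqref{fi} for $i=0$ and $i=1$ respectively, with $a=\theta e_1$ and $a'=\theta'e_1+(\theta')^2e_2$. For $r\ge0$ put
\begin{gather*}
\sigma:=\sum_\alpha(c_\alpha+c'_\alpha),\\
d:=\Big\|x-a-\sum_\alpha c_\alpha h_\alpha\Big\|+\Big\|x-re_2-a'-\sum_\alpha c'_\alpha h_\alpha\Big\| .
\end{gather*}
The triangle inequality and \eqref{lone} yield
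\begin{equation}\label{gap}
d\ge|\theta'-\theta|+(\theta')^2+r+4\sigma .
\end{equation}
Since $f_0(x)+f_1(x-re_2)$ is the infimum of $d-2\sigma$, it is at least $r$. Suppose that $r=0$ and that this infimum is zero. As $d-2\sigma\ge d/2$, we have $d\to0$ along a minimizing sequence. By \eqref{gap}, $\sigma$, $\theta'$ and $\theta$ tend to zero as well. Since $\|x\|\le d+H|\theta|+H\sigma$, it follows that $x=0$. This proves (b).

For each triple $(i,x,t)$ in (c), choose $(a,c)$ at which the expression in \eqref{fi} is at most $f_i(x)+t$. Fewer than $\kappa$ finite sets do not cover $\kappa$, so some $\alpha<\kappa$ lies outside the supports of all the chosen $c$. Changing $c_\alpha$ from $0$ to $t$ gives another admissible pair. It shows that $f_i(x+th_\alpha)\le f_i(x)+t-2t$. Thus $h:=h_\alpha$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$(i)\Rightarrow(ii)$. Let $C$ be a $\kappa$-sequence uniform tangent set to $(S,R)$ at $x_0$. Fix $\eps\in(0,1]$, take $\delta$ and $M$ from Definition \ref{seq}, and put
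$$\gamma_0:=\frac{\eps}{2(M+1)},\qquad M':=20(M+1),\qquad\lambda':=\frac{\delta}{4M'} .$$
We show that the condition of Definition \ref{unif} holds with $10\eps$, $\delta/2$, $\lambda'$, $M'$ in place of $\eps$, $\delta$, $\lambda$, $M$. Let $z\in C$, $t\in(0,\lambda']$ and $p\in P$ with $|p-p_0|\le\delta/2$.

\emph{Step 1: either the required point exists, or there is a normal set.} On $P$ consider
$$\Psi(q):=\min_{\tau\in[0,t]}\big(\|\Delta(q-p)-\tau z\|-10\eps\tau\big).$$
We have $\Psi\ge-10\eps t$ and $\Psi(p)\le0$. Ekeland's principle gives $p_1\in P$ such that
$$\Psi(p_1)\le0,\qquad|p_1-p|\le10\eps t/\gamma_0=M't\le\delta/4,$$
and $\Psi(q)\ge\Psi(p_1)-\gamma_0|q-p_1|$ for all $q\in P$. Let the minimum in $\Psi(p_1)$ be attained at $\tau_1$. If $\tau_1=t$, then $\|\Delta(p_1-p)-tz\|\le10\eps t$, and $p_1$ is the required point.

Assume from now on that $\tau_1<t$. We shall contradict (i). For $q\in P$ and $\tau\in[0,t-\tau_1]$, using the value $\tau_1+\tau$ in the definition of $\Psi(q)$ gives
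$$\Psi(q)\le\Psi(p_1)+\|\Delta(q-p_1)-\tau z\|-10\eps\tau .$$
Since $m_{\B^*}=-\|\cdot\|$, it follows that
$$m_{\B^*}(\Delta(q-p_1)-\tau z)\le-10\eps\tau+\gamma_0|q-p_1| .$$
By Lemma \ref{half} with $v=-z$ and $c=-10\eps$, the set
$$K_0:=\{\xi\in\B^*:\langle\xi,z\rangle\ge9\eps\}$$
is $\gamma_0$-normal at $p_1$.

\emph{Step 2: two tests suffice to split a normal set.} Call a set $K$ \emph{good} if it is $\gamma$-normal at some $\bar p=(x,y)\in P$, where $\gamma<2\gamma_0$ and $|\bar p-p_0|<\delta$. Good sets are nonempty, and $K_0$ is good.

For each good $K$ fix such $\gamma$ and $\bar p$. Take $\lambda$ from Lemma \ref{cut}, applied with some $\gamma'\in(\gamma,2\gamma_0)$ and $\rho:=\delta-|\bar p-p_0|$. Put
$$F(K):=\{(x,\lambda),(y,\lambda)\}\subset\mathcal T_\delta .$$
We claim that if $u,w\in M\B$ are $\eps$-tangent on $F(K)$ to $S$ and to $R$ respectively, then both sets
\begin{equation}\label{two}
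\{\xi\in K:\langle\xi,u\rangle\le4\eps\},\qquad\{\xi\in K:\langle\xi,w\rangle\ge-4\eps\}
\end{equation}
are good. Indeed, there are $s\in(0,\lambda)$ and $x'\in S$ with $\|x'-x-su\|\le\eps s$. Then \eqref{step} holds at $\bar p$ with time $s$, $q_0=(x',y)$ and $v=u$, so the first set is good. Likewise, there are $s'\in(0,\lambda)$ and $y'\in R$ with $\|y'-y-s'w\|\le\eps s'$. For the second set we use time $s'$, $q_0=(x,y')$ and $v=-w$. No relation between $s$ and $s'$ is needed.

\emph{Step 3: a copy of $\ell_1(\kappa)$.} By transfinite recursion we choose $u_\alpha,w_\alpha\in M\B$ ($\alpha<\kappa$) with $u_\alpha-w_\alpha=z$, in such a way that the set
$$K_{I,J}:=\{\xi\in K_0:\langle\xi,u_\alpha\rangle\le4\eps\mbox{ for }\alpha\in I,\ \langle\xi,w_\alpha\rangle\ge-4\eps\mbox{ for }\alpha\in J\}$$
is good for all disjoint finite $I,J\subset\kappa$. Note that $K_{\emptyset,\emptyset}=K_0$.

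Suppose that the vectors with indices below $\alpha$ have been chosen, and that $K_{I,J}$ is good for all disjoint finite $I,J\subset\alpha$. Let $F$ be the union of the corresponding sets $F(K_{I,J})$. It is finite if $\alpha$ is finite, and has cardinality at most that of $\alpha$ otherwise. In both cases its cardinality is less than $\kappa$. Definition \ref{seq}, applied to $z$ and $F$, provides $u_\alpha$ and $w_\alpha$. By \eqref{two}, all the sets $K_{I\cup\{\alpha\},J}$ and $K_{I,J\cup\{\alpha\}}$ are good. The inductive hypothesis passes to limit ordinals because $I$ and $J$ are finite. This completes the recursion.

If $\xi\in K_{I,J}$ and $\alpha\in J$, then $\langle\xi,u_\alpha\rangle=\langle\xi,z\rangle+\langle\xi,w_\alpha\rangle\ge5\eps$. Given finitely supported scalars $(c_\alpha)$, let $I:=\{\alpha:c_\alpha<0\}$ and $J:=\{\alpha:c_\alpha>0\}$. Pick $\xi\in K_{I,J}$ and $\xi'\in K_{J,I}$. Then $c_\alpha\langle\xi-\xi',u_\alpha\rangle\ge\eps|c_\alpha|$ for every $\alpha$, and $\|\xi-\xi'\|\le2$. Therefore
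$$\frac\eps2\sum_\alpha|c_\alpha|\le\Big\|\sum_\alpha c_\alpha u_\alpha\Big\|\le M\sum_\alpha|c_\alpha| .$$
The closed linear span of the $u_\alpha$ is isomorphic to $\ell_1(\kappa)$, contrary to (i).

\smallskip
$(ii)\Rightarrow(iii)$ follows from Lemma \ref{basic}.

\smallskip
$(iii)\Rightarrow(i)$. Suppose that (i) fails. With the functions of Lemma \ref{example}, put
\begin{equation}\label{sets}
S:=\{x:f_0(x)\le0\},\qquad R:=\{x:f_1(x)\le0\},\qquad x_0:=0 .
\end{equation}
Let $F$ be a set of fewer than $\kappa$ tests. For each $(x,\lambda)\in F$ and $i\in\{0,1\}$ choose $t\in E_i\cap(0,\lambda)$, and apply (c) to the resulting triples. Since $f_i$ is $1$-Lipschitz, these triples satisfy $f_i(x+t(h+z))\le f_i(x)$ for all $z\in\B$. Thus every vector of $h+\B$ is $0$-tangent on $F$ to both $S$ and $R$.

Taking $u=h+z$ and $w=h$, we see that $\B$ is a $\kappa$-sequence uniform tangent set to $(S,R)$ at $0$, with $M=H+1$. On the other hand, (b) shows that $re_2\notin S-R$ for all $r>0$. So $S$ and $R$ are not transversal at $0$.
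\end{proof}

\begin{remark}
The failure is caused only by the lack of a common time. Suppose that, at the point $p_1$ of Step 1, directions $u,w\in M\B$ with $u-w=z$ can be followed with accuracy $\eps$ for the same arbitrarily small time $s$. The resulting point $q\in P$ satisfies $m_{K_0}(\Delta(q-p_1))\ge7\eps s$ and $\gamma_0|q-p_1|\le\eps s$, which is already a contradiction. So (ii) holds in every Banach space if Definition \ref{seq} is changed to require tangency for all small times, even for only one of the sets.
\end{remark}

We now turn to the condition stated in the introduction. Recall that $S$ and $R$ are \emph{subtransversal} at $x_0$ if, for some $L$ and all $x$ near $x_0$,
$$\mathrm{dist}(x,S\cap R)\le L\big(\mathrm{dist}(x,S)+\mathrm{dist}(x,R)\big).$$
This property is weaker than transversality.

\begin{corol}\label{bouligand}
If $X$ has no subspace isomorphic to $\ell_1(\omega_1)$, then any closed sets $S$, $R$ satisfying \eqref{cones} for some neighbourhood $U$ of $x_0\in S\cap R$ are transversal at $x_0$. If $X$ has such a subspace, then there are closed sets which satisfy \eqref{cones} with $U=X$ and are not even subtransversal at their only common point.
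\end{corol}

\begin{proof}
Assume \eqref{cones} and fix $z\in X$. We claim that there is $n\in\mathbb N$ such that, for all sequences as in \eqref{cones}, we can write $z=u-w$ with
$$u\in\bigcap_kT_S(x_k),\qquad w\in\bigcap_kT_R(y_k),\qquad\|u\|,\|w\|\le n .$$
Otherwise every $n$ fails for some pair of sequences, and merging these countably many pairs into one contradicts \eqref{cones}.

Let $C_n$ be the set of $z\in\B$ such that $n$ works for both $z$ and $-z$. These sets are symmetric and cover $\B$. By Baire's theorem, the origin is an interior point of $\clco C_n$ for some $n$. A vector of $T_S(x)$ is $\eps$-tangent to $S$ on all tests $(x,\lambda)$, for every $\eps>0$, and similarly for $R$. Hence $C_n$ is an $\omega_1$-sequence uniform tangent set to $(S,R)$ at $x_0$. The first assertion now follows from Theorem \ref{main} and Lemma \ref{basic}.

For the second, take the sets \eqref{sets} with $\kappa=\omega_1$. Given $(x_k)\subset S$ and $(y_k)\subset R$, consider the countably many tests $(x_k,1/m)$ and $(y_k,1/m)$. As shown above, there is $h\in H\B$ such that $h+\B$ lies in all the cones $T_S(x_k)$ and $T_R(y_k)$. The left-hand side of \eqref{cones} is therefore a cone containing $\B$, so it equals $X$.

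By Lemma \ref{example}, $S\cap R=\{0\}$, $\Gamma_0\subset S$ and $\Gamma_1\subset R$. For small $\theta$, the point $\theta e_1\in S$ is at distance $|\theta|\,\|e_1\|$ from $S\cap R$ and at most $\theta^2\|e_2\|$ from $R$. This rules out subtransversality.
\end{proof}

The last example exists in $\ell_\infty$, in $L^\infty[0,1]$ and in the space of measures $C[0,1]^*$, since all three contain $\ell_1(2^{\aleph_0})$. In it,
$$\B\subset\big(T_S(x)\cap(H+1)\B\big)-\big(T_R(y)\cap H\B\big)\quad\mbox{for all }x\in S,\ y\in R .$$
The vector $e_1$ is a derivable tangent to both sets at $0$, but is not tangent to their intersection. This is the failure of the Aubin--Frankowska condition with two Bouligand cones mentioned in the introduction. We do not determine the exact class of spaces in which this pointwise inclusion alone implies transversality.

\section{Lagrange multiplier rule}

The rule in \cite{BRV} uses the following notion from \cite{KR}.

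\begin{definition}
A nonempty subset $C$ of a Banach space is quasisolid if $\clco C$ has an interior point relative to the closed affine hull of $C$.
\end{definition}

We need its stability under finite-dimensional enlargements. The argument is essentially that of \cite[Proposition 3.17]{BKR2}.

\begin{lem}\label{solid}
Let $C_1$ be quasisolid and $C_1\subset C_2\subset C_1+N$, where $N$ is a finite-dimensional subspace. Then $C_2$ is quasisolid.
\end{lem}

\begin{proof}
After a translation, the closed affine hull of $C_1$ is a subspace $Y_1$, and $Y_1\cap r\B\subset\clco C_1$ for some $r>0$. There are $c_1,\dots,c_n\in C_2$ such that the closed affine hull of $C_2$ is $Y_2=Y_1\oplus\R c_1\oplus\dots\oplus\R c_n$. The set
$$\frac1{n+1}\Big((Y_1\cap r\B)+[0,1]c_1+\dots+[0,1]c_n\Big)$$
lies in $\clco C_2$ and has nonempty interior in $Y_2$.
\end{proof}

Let $S\subset X$ be closed and let $\varphi:X\to\R\cup\{+\infty\}$ be lower semicontinuous. Suppose that $\bar x$ solves
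\begin{equation}\label{problem}
\varphi(x)\to\min,\qquad x\in S,
\end{equation}
and that $\varphi(\bar x)$ is finite. We give $X\times\R$ the maximum norm and, as in \cite{BRV}, put
$$\tilde S:=S\times(-\infty,\varphi(\bar x)],\qquad\tilde R:=\mathrm{epi}\,\varphi .$$

\begin{thm}\label{rule}
For a Banach space $X$ and an infinite cardinal $\kappa$, the following are equivalent.
\begin{enumerate}[(i)]
\item No subspace of $X$ is isomorphic to $\ell_1(\kappa)$.
\item For all $S$, $\varphi$, $\bar x$ as above and every quasisolid $\kappa$-sequence uniform tangent set $C$ to $(\tilde S,\tilde R)$ at $(\bar x,\varphi(\bar x))$, there is a nonzero pair $(\xi,\eta)\in X^*\times\{0,1\}$ such that
$$\langle\xi,z\rangle+\eta\zeta\le0\quad\mbox{for all }(z,\zeta)\in C .$$
\end{enumerate}
If (i) fails, there is a counterexample to (ii) in which $\varphi$ is $1$-Lipschitz, $S$ is given by one Lipschitz inequality, $\bar x$ is the only solution of \eqref{problem}, and $C$ is the unit ball of $X\times\R$.
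\end{thm}

\begin{proof}
Assume (i). Closed hyperplanes of $\ell_1(\kappa)$ are isomorphic to $\ell_1(\kappa)$, so $X\times\R$ does not contain $\ell_1(\kappa)$ either. By Theorem \ref{main}, $C$ is a uniform tangent set to $(\tilde S,\tilde R)$. So is
$$C':=C\cup\{(0,0),(0,-1)\},$$
because a point of $\tilde S$ can always stay where it is or move down.

Optimality of $\bar x$ gives $(0,r)\notin\tilde S-\tilde R$ for every $r>0$, so $\tilde S$ and $\tilde R$ are not transversal. By Lemma \ref{basic}, the origin is not an interior point of $\clco C'$. By Lemma \ref{solid}, $C'$ is quasisolid. Thus either $C'$ lies in a proper closed subspace, or $\clco C'$ has nonempty interior and the origin is on its boundary. In both cases some nonzero $(\xi,\eta)\in X^*\times\R$ is nonpositive on $C'$. Since $(0,-1)\in C'$, we have $\eta\ge0$, and we may normalize so that $\eta\in\{0,1\}$.

Now suppose that (i) fails. With the functions of Lemma \ref{example}, put
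$$S:=\{x:f_0(x)\le0\},\qquad\varphi:=f_1,\qquad\bar x:=0 .$$
For $x\in S\setminus\{0\}$ we have $\varphi(x)\ge f_0(x)+f_1(x)>0=\varphi(0)$. So $\bar x$ is the only solution.

Let $F$ be a set of fewer than $\kappa$ tests $((x,b),\lambda)$ in $X\times\R$. For each of them choose $t\in E_0\cap(0,\lambda)$ and $s\in E_1\cap(0,\lambda)$. Apply Lemma \ref{example}(c) to all the triples $(0,x,t)$ and $(1,x,s)$ to obtain $h\in H\B$. Given $\|z\|\le1$ and $|\zeta|\le1$, put
$$u:=(h+z,0),\qquad w:=(h,-\zeta).$$
These vectors have norm at most $H+1$, and $u-w=(z,\zeta)$. If $(x,b)\in\tilde S$, then $f_0(x+t(h+z))\le f_0(x)\le0$, so $(x,b)+tu\in\tilde S$. If $(x,b)\in\tilde R$, then $f_1(x+sh)\le b-s\le b-s\zeta$, so $(x,b)+sw\in\tilde R$.

Hence the unit ball of $X\times\R$ is a $\kappa$-sequence uniform tangent set to $(\tilde S,\tilde R)$ at the origin. It is quasisolid, and no nonzero functional is nonpositive on it.
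\end{proof}

To recover \cite[Theorem 3.4]{BRV}, let $D_{\tilde S}=D_S\times[-1,0]$ and $D_{\tilde R}$ be the uniform tangent sets appearing there. Take $\kappa$ larger than the density of $X$ and
$$C:=(D_{\tilde S}\cup\{0\})-(D_{\tilde R}\cup\{0\}).$$
This set is quasisolid by Lemma \ref{solid}. The resulting pair $(\xi,\eta)$ is nonpositive on $D_{\tilde S}$ and nonnegative on $D_{\tilde R}$.

In the terms of that theorem, the counterexample takes the following form.

\begin{corol}
Let $X$ have a subspace isomorphic to $\ell_1(\omega_1)$; for instance, let $X=L^\infty[0,1]$. Then there are a problem \eqref{problem} with Lipschitz $\varphi$ and unique solution $0$, and a constant $H$, with the following property. For every separable subspace $Y\subset X$ there is $h\in H\B$ such that the sets
$$D_S:=h+\B,\qquad D_{\tilde R}:=\{h\}\times[-1,1]$$
satisfy
\begin{align*}
x+tD_S&\subset S&&\mbox{for all }x\in S\cap Y,\ t\in E_0,\\
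(x,b)+sD_{\tilde R}&\subset\tilde R&&\mbox{for all }(x,b)\in\tilde R\cap(Y\times\R),\ s\in E_1 .
\end{align*}
The set $D_S\times[-1,0]-D_{\tilde R}$ contains the unit ball of $X\times\R$, so it is quasisolid and admits no nonzero multiplier.
\end{corol}

\begin{proof}
Take the problem from the preceding proof with $\kappa=\omega_1$. Apply Lemma \ref{example}(c) to all triples $(i,x,t)$ with $t\in E_i$ and $x$ in a countable dense subset of $Y$. By continuity, $f_i(x+th)\le f_i(x)-t$ for all $x\in Y$ and $t\in E_i$. The two inclusions follow as before. Finally, $D_S\times[-1,0]-D_{\tilde R}=\B\times[-2,1]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABR} S. Apostolov, M. Bivas, N. Ribarska, Characterizations of some transversality-type properties, arXiv:2005.09709

\bibitem{AF} J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Boston, Birkh\"auser (1990)

\bibitem{AMR} A. Avil\'es, G. Mart\'{\i}nez-Cervantes, A. Rueda Zoca, A renorming characterisation of Banach spaces containing $\ell_1(\kappa)$, Publ. Mat. 67 (2023)

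\bibitem{BKR1} M. Bivas, M. Krastanov, N. Ribarska, On tangential transversality, arXiv:1810.01809

\bibitem{BKR2} M. Bivas, M. Krastanov, N. Ribarska, On strong tangential transversality, arXiv:1810.01814

\bibitem{BRV} M. Bivas, N. Ribarska, M. Valkov, Properties of uniform tangent sets and Lagrange multiplier rule, arXiv:1712.01540

\bibitem{CL} F. H. Clarke, Yu. S. Ledyaev, Mean value inequalities in Hilbert space, Trans. Amer. Math. Soc. 344 (1994), 307--324

\bibitem{E} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324--353

\bibitem{G} G. Godefroy, Metric characterization of first Baire class linear forms and octahedral norms, Studia Math. 95 (1989), 1--15

\bibitem{Ioffe} A. D. Ioffe, Variational Analysis of Regular Mappings: Theory and Applications, Cham, Springer (2017)

\bibitem{James} R. C. James, A separable somewhat reflexive Banach space with nonseparable dual, Bull. Amer. Math. Soc. 80 (1974), 738--743

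\bibitem{KR} M. I. Krastanov, N. K. Ribarska, Nonseparation of sets and optimality conditions, SIAM J. Control Optim. 55 (2017), 1598--1618

\bibitem{Kruger} A. Y. Kruger, About intrinsic transversality of pairs of sets, arXiv:1701.08246

\bibitem{NT} H. V. Ngai, M. Th\'era, Metric inequality, subdifferential calculus and applications, Set-Valued Anal. 9 (2001), 187--216

\bibitem{Ros} H. P. Rosenthal, A characterization of Banach spaces containing $\ell^1$, Proc. Nat. Acad. Sci. USA 71 (1974), 2411--2413

\bibitem{WTY} Z. Wei, M. Th\'era, J.-C. Yao, Subtransversality and strong CHIP of closed sets in Asplund spaces, arXiv:2309.03408

\end{thebibliography}

\end{document}
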